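# A Criterion for the Existence of "Capacity" in Gaussian Recovery & Learning Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far strong lower bounds on sample size can be pushed when the samples are i.i.d. zero-mean Gaussian vectors. The setting includes Gaussian model selection and compressive sensing with Gaussian measurements. Let $n^*$ be the sample size at which the optimal worst-case error probability falls to $1/2$, and let $\nu$ be the number of samples needed to tell apart the hardest pair of possible answers. We show that with $n<n^*$ samples, every algorithm has worst-case error at least $1-\exp(-c(n^*-n)^2/(n^*\nu))$, where $c>0$ is an absolute constant. No sparsity, symmetry or conditioning is assumed.**

**Along sequences with $n^*\to\infty$, a "capacity" therefore exists whenever $\nu=o(n^*)$. If each answer corresponds to a single distribution, this condition is also necessary. The same criterion holds for noisy matrix completion over a finite set of uniformly bounded matrices. Examples show that the window $\sqrt{n^*\nu}$ cannot be narrowed in general, and that the criterion can fail for non-Gaussian measurements.**

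## I. Introduction

Lower bounds on the number of samples needed for recovery are usually derived from Fano's inequality [2], [3]. Such bounds are *weak*: they show that the error probability stays away from zero. Mitliagkas and Vishwanath [1] asked for *strong* bounds, below which the error probability tends to one. They also asked whether recovery problems have a sharp threshold comparable to Shannon capacity. For compressive sensing, matrix completion and Gaussian model selection, they bounded the error by Chebyshev's inequality once the log-number of candidates exceeds a mutual information expression. Comparison with known algorithms then gives a capacity in the order-wise sense.

An order-wise match leaves room for a range of sample sizes, of constant relative width, in which recovery succeeds with intermediate probability. For particular models this has been ruled out by computing the threshold from both sides, as in [4], [5] for sparse recovery. For an arbitrary class of graphs or signals, no formula for the threshold is available.

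We avoid computing it. We show that an algorithm that is occasionally correct can be turned into one that is almost always correct, using few additional samples. With $n^*$ and $\nu$ as in the abstract, the main results are:

- For every problem with i.i.d. zero-mean Gaussian samples, a success probability of $\epsilon\le1/2$ with $n$ samples can be raised to $1-\epsilon$ with
$$O\big(\sqrt{n\nu\log(1/\epsilon)}+\nu\log(1/\epsilon)\big)$$
more samples. Hence a strong bound holds at $n^*$ itself, up to a window of order $\sqrt{n^*\nu}$.
- For such problems with $n^*\to\infty$, capacity is defined if $\nu=o(n^*)$. When each answer corresponds to one distribution, it is defined only then.
- For compressive sensing with Gaussian rows over any finite signal set, and for completion over any finite set of uniformly bounded matrices, this is a condition on the minimum distance. For any class of Gaussian graphical models with degree at most $d$ and edge strength at least $\kappa$, the window is $O(\sqrt{n^*(d+\kappa^{-2})})$.
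- A class of one-edge graphs attains the window. A sensing problem whose rows are a mixture of two Gaussians has bounded $\nu$, growing $n^*$, and no capacity.

The main tool is a dimension-free inequality for the success probability of an algorithm run on a random rotation of its samples. Our results place no limit on computation, and they concern i.i.d. samples rather than a fixed sensing matrix.

Section II reviews earlier strong bounds and states the general theorems. Sections III, IV and V treat the three classes of [1], and Section VI concludes. Proofs are in the Appendix.

### A. Notation

Logarithms are natural. $\Phi$ and $\varphi$ are the standard normal distribution function and density. $C$ and $c$ denote positive constants, absolute unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$. The transpose of $M$ is $M^t$, and $[M]_n$ consists of its first $n$ rows. $Z_n$ is an $n\times p$ matrix of independent standard normals.

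## II. Strong Bounds: Background and General Limits

### A. Background

The blowing-up method of Ahlswede, Gács and Körner [6] turns weak converses into strong ones. Liu, van Handel and Verdú [7] replaced blowing-up by reverse hypercontractivity, and obtained a strong Fano inequality for bounded densities and for additive Gaussian noise. Venkataramanan and Johnson [8] gave a strong bound for multiple hypothesis testing. These results compare the number of hypotheses with an information measure. They locate the threshold when that comparison is tight.

The closest results in spirit are those of Tillich and Zémor [9], [10]. They show that decoding has a sharp threshold in the noise level for binary linear codes, and for the Gaussian channel, when the minimum distance is large. Pernice, Sprumont and Wootters [11] extend this to $q$-ary linear codes and pass from list decoding to unique decoding. In our setting $\nu$ plays the role of the inverse minimum distance. The threshold is in the number of samples, however, and the unknown is a covariance matrix, so there is no known noise distribution to add to the data. The hypotheses may also be composite and arbitrarily ill-conditioned.

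### B. Problem Setting

A *recovery problem* is a family of distributions $\{P_\theta\}$ together with an answer $T(\theta)$ for each $\theta$. The answers form a finite set $\mathcal T$ with at least two elements. An algorithm $g$ is a measurable, possibly randomized, function of i.i.d. samples $Y^n$ from $P_\theta$. Define
$$P_e^{(n)}=\inf_g\sup_\theta P_\theta\big(g(Y^n)\ne T(\theta)\big),\qquad n^*=\min\{n\ge1:P_e^{(n)}\le 1/2\}.$$
Suppose $\theta$ ranges over a finite set on which symmetries of the problem act transitively, as for the relabelings of one weighted graph. Symmetrizing $g$ then shows that $P_e^{(n)}$ is also the optimal average error under the uniform prior.

Let $\nu\ge1$ be the least integer with the following property: for any two answers, some test on $\nu$ samples errs with probability at most $1/4$ at every $\theta$ having either answer. We assume $\nu<\infty$.

The problem is *Gaussian* if every $P_\theta$ is a zero-mean Gaussian on $\mathbb R^p$. It is *simple* if $T$ is one-to-one.

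For a simple problem, let $h(s,t)=-\log\int\sqrt{dP_s\,dP_t}$ and $h=\min_{s\ne t}h(s,t)$. On $n$ samples, each error probability of the likelihood ratio test is at most $e^{-nh(s,t)}$. The two error probabilities of any test sum to at least $1-\sqrt{1-e^{-2nh(s,t)}}$. These standard bounds give
$$\frac1{7h}\le\nu\le1+\frac2h. \tag{1}$$

For a sequence of problems with $n^*\to\infty$, we say that *capacity is defined* if, for every fixed $\delta\in(0,1)$,
$$P_e^{(\lfloor(1-\delta)n^*\rfloor)}\to1\quad\text{and}\quad P_e^{(\lceil(1+\delta)n^*\rceil)}\to0.$$

### C. Analysis

*Theorem 1:* Consider a Gaussian problem. Let $n\ge1$, $0<\epsilon\le1/2$ and $L=\log(1/\epsilon)$. For every algorithm $g$ on $n$ samples there is an algorithm $g'$ on at most
$$n+C\big(\sqrt{n\nu L}+\nu L\big) \tag{2}$$
samples with the following property. At every $\theta$ where $g$ is correct with probability at least $\epsilon$, $g'$ is correct with probability at least $1-\epsilon$.

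This upgrades any weak converse. Suppose that some argument shows $P_e^{(n_0)}>\delta$, where $0<\delta\le1/2$, and let $\epsilon\le\delta$. Then $P_e^{(n)}\ge1-\epsilon$ whenever (2) is at most $n_0$. For fixed $\epsilon$ and $\nu=o(n_0)$, the leading constant of the weak bound is preserved.

*Theorem 2:* For every Gaussian problem,
$$P_e^{(n)}\ge1-\exp\Big(-c\,\frac{(n^*-n)^2}{n^*\nu}\Big)\qquad(1\le n<n^*), \tag{3}$$
$$P_e^{(n)}\le3\exp\Big(-c\,\frac{(n-n^*)^2}{n\nu}\Big)\qquad(n>n^*). \tag{4}$$
If the problem is simple and $\nu\ge2$, then for all $n$
$$P_e^{(n)}\ge\tfrac14\,16^{-n/(\nu-1)}. \tag{5}$$
In particular, along a sequence of Gaussian problems with $n^*\to\infty$, capacity is defined if $\nu=o(n^*)$. For simple problems it is defined if and only if $\nu=o(n^*)$.

Thus a simple Gaussian problem has a capacity exactly when it is much harder than each of its two-hypothesis subproblems.

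The algorithm $g'$ exploits the fact that multiplying the matrix of samples on the left by an orthogonal matrix does not change its distribution. It runs $g$ on the first $n$ rows of many random rotations of a slightly larger sample. It then selects among the outputs by pairwise tests, in the manner of Le Cam and Birgé [12]. These runs are strongly dependent, since they share the same data. The following lemma shows that a short list of outputs nevertheless contains the truth.

*Lemma 1:* There is an absolute constant $C_0$ for which the following holds. Let $0<\epsilon\le1/2$, $L=\log(1/\epsilon)$ and $N=n+m$, with $C_0\sqrt{NL}\le m\le N/4$. Let $f:\mathbb R^{n\times p}\to[0,1]$ be Borel with $\mathbb Ef(Z_n)\ge\epsilon$. Define $f_N(z)=\mathbb E_Of([Oz]_n)$, where $O$ is a uniformly random $N\times N$ orthogonal matrix. Then
$$\Pr\big(f_N(Z_N)\ge e^{-C_0LN/m}\big)\ge1-\epsilon.$$

The bound does not depend on $p$. For fixed $\epsilon$ and large $n$, a fixed percentage of extra samples therefore yields a list of bounded length, whatever the size of $\mathcal T$.

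## III. Class 1: Compressive Sensing

### A. Problem Setting

We observe $X$ and
$$Y=XS+W,$$
where $W$ is standard Gaussian noise. The rows of $X$ are i.i.d. $\mathcal N(0,\Gamma)$ and independent of $W$. The source $S$ belongs to a given set $\mathcal S\subset\mathbb R^p$. A row of $X$ together with its observation is a zero-mean Gaussian vector, so the problem is Gaussian.

### B. Analysis

*Theorem 3:* The following hold along sequences with $n^*\to\infty$.

(a) Suppose $\mathcal S$ is finite and $S$ is to be recovered. Let $\Delta^2=\min_{S\ne S'}(S-S')^t\Gamma(S-S')>0$. Then $\nu\asymp1+\Delta^{-2}$, and capacity is defined if and only if $n^*\min(1,\Delta^2)\to\infty$.

(b) Suppose the support is to be recovered. Assume that every $S\in\mathcal S$ has at most $k$ nonzero entries, each of magnitude at least $b$, and that all principal submatrices of $\Gamma$ of order at most $2k$ have eigenvalues at least $1$. Then $\nu\le C(k+b^{-2})$, and capacity is defined if $k+b^{-2}=o(n^*)$.

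Part (b) allows unknown, unbounded amplitudes and any restriction on the supports. In both parts, any weak lower bound on $n^*$ of sufficient size verifies the condition.

Some assumption on the measurement distribution is needed. A rare, highly informative sample can destroy the threshold.

*Theorem 4:* For an integer $r\ge2$, let $p=\lceil e^{r^2}\rceil$ and $\mathcal S=\{e_1,\dots,e_p\}$. Draw each row of $X$ independently, from $\mathcal N(0,I)$ with probability $1-1/r$ and from $\mathcal N(0,p^4I)$ with probability $1/r$. Then $\nu\le7$, and for every fixed $x>0$,
$$P_e^{(\lceil xr\rceil)}\to e^{-x}\qquad(r\to\infty).$$
Hence $n^*\sim r\log2$ and $\nu=o(n^*)$, but capacity is not defined.

## IV. Class 2: Matrix Completion

### A. Problem Setting

Let $\mathcal T$ be any finite set of $p\times p$ matrices with entries in $[-B,B]$, for instance a quantization of the bounded matrices of a given rank. The unknown matrix $S$ lies in $\mathcal T$. A sample consists of a uniformly random position $z$, drawn with replacement, and the value $S_z$ plus standard Gaussian noise. Put
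$$\Delta^2=\min_{S\ne S'}p^{-2}\|S-S'\|_F^2.$$

### B. Analysis

These samples are not Gaussian vectors, so rotation is not available. We instead use the resampling operator of [7], and compare its action under different hypotheses.

*Theorem 5:* For this problem, the conclusions of Theorems 1 and 2 hold and $\nu\asymp\Delta^{-2}$, with all constants depending only on $B$. For fixed $B$ and $n^*\to\infty$, capacity is defined if and only if $n^*\Delta^2\to\infty$.

A sample carries at most $\frac12\log(1+B^2)$ nats, so Fano's inequality gives $n^*\ge(\log|\mathcal T|-2\log2)/\log(1+B^2)$. Consequently, for fixed $B$, every sequence of quantizations with $\Delta$ bounded below and $|\mathcal T|\to\infty$ has a capacity, with window $O(\sqrt{n^*})$.

## V. Class 3: Gaussian Model Selection

### A. Problem Setting

The samples are $\mathcal N(0,\Theta^{-1})$ and the answer is the graph of $\Theta$. The matrix $\Theta$ ranges over an arbitrary set of positive definite matrices whose graphs have degree at most $d$ and whose edges satisfy
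$$|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}.$$
The weights may be unknown, and there is no bound on the condition number.

### B. Analysis

*Theorem 6:* For every such class, $\nu\le2d+\lceil40/\kappa^2\rceil$. Hence, for $1\le n<n^*$,
$$P_e^{(n)}\ge1-\exp\Big(-c\,\frac{(n^*-n)^2}{n^*(d+\kappa^{-2})}\Big),$$
and capacity is defined whenever $d+\kappa^{-2}=o(n^*)$.

The next example shows that neither the window nor the quadratic exponent in (3) can be improved in general.

*Theorem 7:* Let $p=2M$ and $0<\kappa\le1/2$. In model $t\in\{1,\dots,M\}$, all variances are $1$, coordinates $2t-1$ and $2t$ have correlation $\kappa$, and all other correlations vanish. Let $D=-\frac12\log(1-\kappa^2)$. As $M\to\infty$, with $\kappa$ varying arbitrarily,
$$n^*\sim\frac{\log M}{D},\qquad \nu\asymp\kappa^{-2}\asymp(\kappa/D)^2.$$
Moreover, for every fixed real $x$,
$$P_e^{(n)}\to\Phi(x)\quad\text{when}\quad n=\big\lfloor n^*-x(\kappa/D)\sqrt{n^*}\big\rfloor.$$

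Enlarging a class cannot decrease $n^*$. So every class in Theorem 6 that contains these $M$ models has a capacity when $1+d\kappa^2=o(\log p)$.

## VI. Conclusion

For zero-mean Gaussian problems, the strong bounds sought in [1] hold at the operational threshold, within a window of order $\sqrt{n^*\nu}$, and this order is the best possible. Establishing that such a problem has a capacity takes three steps:

- Bound the number of samples needed to compare two given answers.
- Show, by any weak converse, that the full problem needs many more.
- Apply Theorem 2.

The method does not compute $n^*$. For composite hypotheses we have proved only that the criterion is sufficient.

## VII. Appendix

### A. Proof of Theorems 1 & 2

We assume Lemma 1, which is proved in the next subsection.

For Theorem 1 it suffices to obtain error $3\epsilon$, since $\epsilon$ can then be replaced by $\epsilon/3$. We may also assume $n\ge256C_0^2\nu L$. Otherwise we let $g$ ignore extra samples, at a cost absorbed by the last term of (2).

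Set $m=\lceil2C_0\sqrt{n\nu L}\rceil\le n/4$ and $N=n+m$. The hypotheses of Lemma 1 on $m$ hold. Draw $N$ samples and run $g$ on the first $n$ rows of
$$\Lambda=\lceil Le^{C_0LN/m}\rceil$$
independent uniform rotations of the sample matrix, with independent internal randomness in each run. Note that $\log\Lambda\le L+\sqrt{nL/\nu}$.

Fix $\theta$ at which $g$ succeeds with probability at least $\epsilon$, and write the sample matrix as $Z_N\Sigma_\theta^{1/2}$. Apply Lemma 1 to
$$f(z)=\Pr\big(g(z\Sigma_\theta^{1/2})=T(\theta)\big).$$
Given the data, the runs are independent and each succeeds with probability $f_N(Z_N)$. The list of outputs therefore misses $T(\theta)$ with probability at most $\epsilon+e^{-L}=2\epsilon$.

Next draw $R=\lceil8(\log\Lambda+L)\rceil$ fresh blocks of $\nu$ samples. For each pair of distinct listed answers, run their test on every block and take a majority vote. Output an answer that wins all its votes, if there is one. By Hoeffding's inequality, a listed true answer loses some vote with probability at most $\Lambda e^{-R/8}\le\epsilon$. The number of extra samples is $m+\nu R\le C(\sqrt{n\nu L}+\nu L)$. This proves Theorem 1.

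For (3), let $w=n^*-n>0$ and take any $0<\epsilon<1-P_e^{(n)}$, so that $\epsilon<1/2$. Theorem 1 gives $w\le C(\sqrt{n\nu L}+\nu L)$. Since $n\le n^*$ and $w\le n^*$, this forces $L\ge cw^2/(n^*\nu)$. Now let $\epsilon$ increase to $1-P_e^{(n)}$. If $P_e^{(n)}=1$ there is nothing to prove.

For (4), put $L=c(n-n^*)^2/(n\nu)$. The claim is trivial if $L\le\log3$. Otherwise, apply Theorem 1 with $\epsilon=e^{-L}$ to an algorithm on $n^*$ samples that succeeds with probability at least $1/3$ at every $\theta$. For small $c$, the new algorithm uses at most $n$ samples.

For (5), some pair $s,t$ has no test on $\nu-1$ samples with both errors at most $1/4$. Hence $e^{-(\nu-1)h(s,t)}>1/4$. On $n$ samples, the larger error of any test for this pair is at least $e^{-2nh(s,t)}/4$, which gives (5).

If $\nu=o(n^*)$, then (3) and (4) show that capacity is defined. If the problems are simple and $\nu\ge cn^*$ along a subsequence, then (5) keeps $P_e^{(\lceil(1+\delta)n^*\rceil)}$ bounded away from zero there. ∎

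### B. Proof of Lemma 1

We first show that for a rotation-invariant function, removing one row has at least a constant fraction of the effect of perturbing all rows slightly.

*Lemma 2:* Let $Z=Z_k$, and let $v(Z)$ be square-integrable with $v(Oz)=v(z)$ for all orthogonal $O$. Let $0<\alpha\le k^{-1/2}$ and $Z'=\cos\alpha\,Z+\sin\alpha\,\tilde Z$, where $\tilde Z$ is an independent copy of $Z$. For every square-integrable function $H$ of $[Z]_{k-1}$,
$$\mathbb E(v(Z)-v(Z'))^2\le10\,\mathbb E(v(Z)-H)^2.$$

*Proof:* Write $v=\sum_jv_j$ by Hermite degree. We use the standard identification of the degree-$j$ space with the symmetric tensors in $(\mathbb R^k\otimes\mathbb R^p)^{\otimes j}$ [13, Ch. 4]. Under this identification:

- Rotations act as $(O\otimes I)^{\otimes j}$, so each $v_j$ is invariant.
- Conditional expectation given $[Z]_{k-1}$ acts as $\Pi=((I-e_ke_k^t)\otimes I)^{\otimes j}$.
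- $\mathbb Ev_j(Z)v_j(Z')=\cos^j\alpha\,\|v_j\|^2$.

Fix $j\ge1$ with $v_j\neq0$, and normalize $\|v_j\|=1$. Let $E_{ab}$ be the sum, over the $j$ tensor factors, of $e_ae_b^t\otimes I$ acting on that factor. For a unit vector $u\in\mathbb R^k$, put $A_u=\sum_{a,b}u_au_bE_{ab}$. Then $A_{e_k}$ is a sum of commuting projections, and its kernel is the range of $\Pi$.

By invariance, $\langle v_j,A_uv_j\rangle$ and $\|A_uv_j\|$ do not depend on $u$. We average over the sphere, using $\sum_aE_{aa}=jI$ and
$$\mathbb E\,u_au_bu_cu_d=\frac{\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}}{k(k+2)}.$$
This gives $\langle v_j,A_uv_j\rangle=j/k$ and, by Cauchy–Schwarz,
$$\|A_uv_j\|^2=\frac{j^2+\sum_{a,b}\|E_{ab}v_j\|^2+\sum_{a,b}\langle E_{ab}v_j,E_{ba}v_j\rangle}{k(k+2)}\le\frac{j^2+2\sum_{a,b}\|E_{ab}v_j\|^2}{k^2}.$$

The operator $\sum_{a,b}E_{ab}^tE_{ab}$ equals $kjI$ plus $j(j-1)$ operators, each of which swaps two $\mathbb R^k$ factors. Its norm is thus at most $kj+j^2$, and $\|A_uv_j\|^2\le(3j^2+2kj)/k^2$.

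Since $j/k=\langle(I-\Pi)v_j,A_{e_k}v_j\rangle$, we obtain
$$\|(I-\Pi)v_j\|^2\ge\frac j{3j+2k}\ge\frac15\min(1,j/k)\ge\frac15(1-\cos^j\alpha).$$
Undoing the normalization and summing over $j$,
$$\mathbb E(v(Z)-v(Z'))^2=2\sum_j(1-\cos^j\alpha)\|v_j\|^2\le10\,\mathbb E\big(v-\mathbb E[v\mid[Z]_{k-1}]\big)^2.$$
Conditional expectation minimizes squared error, so the lemma follows. ∎

We also use Borell's theorem [14]. Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\cos\alpha\cdot I$, where $0<\alpha\le1$. Among Borel sets $A$ of Gaussian measure $\Phi(x)$, half-spaces minimize $\Pr(1_A(G)\ne1_A(G'))$. The value for a half-space is
$$s_\alpha(x)=\frac1\pi\int_0^\alpha e^{-x^2/(1+\cos\beta)}\,d\beta.$$
Since $\frac12\le\frac1{1+\cos\beta}\le\frac12+\frac{\beta^2}4$ on $[0,1]$,
$$s_\alpha(x)\le\alpha\varphi(x)\ \text{ for all }x,\qquad s_\alpha(x)\ge\tfrac12\alpha\varphi(x)\ \text{ if }|x|\alpha\le1. \tag{6}$$

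**Step 1: a potential.** We take $C_0=2\cdot10^9$ and set
$$x_*=\sqrt{2L},\quad\lambda=3\cdot10^4\,\frac{x_*N}m,\quad\alpha=N^{-1/2},\quad t=\lambda\alpha,\quad\eta=e^{-\lambda^2/2}.$$
The hypotheses give $\max(2,x_*)\le\lambda\le\sqrt N$, $t\le1$ and $mt^2\le\lambda^2/4$.

Let $V(a)=\Phi(a/\lambda)$ and $\omega=V'$. The function $\log\omega$ is $1$-Lipschitz on $[-\lambda^2,\lambda^2]$.

For $n\le k\le N$, let $f_k(z)=\mathbb E_Of([Oz]_n)$ on $\mathbb R^{k\times p}$, with $O$ uniform of order $k$. Define $u_k$ and $x_k$ by
$$u_k=\log(f_k+\eta)+(k-n)t^2,\qquad\Phi(x_k)=\mathbb EV(u_k(Z_k)).$$
All values of $u_k$ lie in $[-\lambda^2/2,\lambda^2/2]$.

For $a=\log y\ge-\lambda^2/2$, the function $\Psi(y)=V(\log y)$ satisfies
$$-\Psi''(y)=\frac{\omega(a)(1+a/\lambda^2)}{y^2}\ge\frac{\omega(a)}{2y^2}. \tag{7}$$
By concavity, $\Psi(f_n+\eta)\ge f_n\Psi(1+\eta)\ge f_n/2$. Hence $\Phi(x_n)\ge\epsilon/2\ge\Phi(-x_*)$, that is, $x_n\ge-x_*$. We will show that $x_N>x_*$.

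**Step 2: the gain from one more sample.** Fix $k<N$ and put
$$Z=Z_{k+1},\qquad u=u_k([Z]_k),\qquad\bar u=u_{k+1}(Z)-t^2.$$
Then $\bar u$ is rotation-invariant and lies in $[-\lambda^2/2,\lambda^2/2]$. Moreover, $e^{\bar u}$ is the average of $e^u$ over rotations of $Z$.

Expand $\Psi(e^u)$ around $e^{\bar u}$. The linear term has mean zero by invariance. Let $\mathcal I$ be the interval between $u$ and $\bar u$. The integral remainder and (7) give
$$J:=\mathbb EV(\bar u)-\mathbb EV(u)\ge\frac12\,\mathbb E\int_{\mathcal I}|e^{u-a}-1|\,\omega(a)\,da\ge\frac14\,\mathbb E\int_{\mathcal I}\min(1,|u-a|)\,\omega(a)\,da. \tag{8}$$
Also, since $t\le1$,
$$J':=\mathbb EV(\bar u+t^2)-\mathbb EV(\bar u)\ge e^{-1}t^2\,\mathbb E\omega(\bar u). \tag{9}$$
Thus $\Phi(x_{k+1})-\Phi(x_k)=J+J'\ge0$. Define $\bar x\in[x_k,x_{k+1}]$ by $\Phi(\bar x)=\mathbb EV(\bar u)$.

**Step 3: passing to a perturbation of all rows.** Let $c_a(y)=\min(1,(y-a)_+)$. For $y,y'\in[-\lambda^2/2,\lambda^2/2]$, define
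$$\mathcal D(y,y')=\int_{\mathbb R}(c_a(y)-c_a(y'))^2\,\omega(a)\,da.$$
Let $\mathcal I$ now be the interval between $y$ and $y'$. Then $|c_a(y)-c_a(y')|$ is the length of $\mathcal I\cap[a,a+1]$. Hence $\mathcal D=\iint_{\mathcal I^2}w(b,b')\,db\,db'$, where
$$w(b,b')=\int\omega(a)\,1\{b,b'\in[a,a+1]\}\,da.$$
The kernel $w$ is symmetric and lies within a factor $e$ of $\omega(b)(1-|b-b'|)_+$.

Restricting to $b'$ between $b$ and $y$, and doubling, gives
$$\mathcal D(y,y')\le2e\int_{\mathcal I}\min(1,|y-b|)\,\omega(b)\,db. \tag{10}$$
In the other direction,
$$|V(y)-V(y')|\le\frac{4e}t\,\mathcal D(y,y')+e\,t\,\omega(y). \tag{11}$$
Indeed, if $|\mathcal I|\le t$, the second term bounds $\int_{\mathcal I}\omega$. If $|\mathcal I|>t$, then $\int_{\mathcal I}(1-|b-b'|)_+\,db'\ge t/4$ for every $b\in\mathcal I$, so the first term does.

Let $Z'$ be as in Lemma 2, and let $\bar u'$ be $\bar u$ evaluated at $Z'$. Apply Lemma 2, with $k+1$ rows, to $v=c_a(\bar u)$ and $H=c_a(u)$, and integrate against $\omega(a)\,da$. Together with (10) and (8), this yields
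$$\mathbb E\mathcal D(\bar u,\bar u')\le10\,\mathbb E\mathcal D(u,\bar u)\le80e\,J. \tag{12}$$

**Step 4: isoperimetry.** As in the passage between the set and functional forms of Gaussian isoperimetry [15], we add one standard normal coordinate $\xi$. Consider the set
$$A=\{(z,\xi):\lambda\xi\le\bar u(z)\},$$
whose measure is $\Phi(\bar x)$. Let $\xi'$ have correlation $\cos\alpha$ with $\xi$, the pair being jointly Gaussian and independent of $(Z,Z')$.

Change $\xi$ to $\xi'$ first, and then $Z$ to $Z'$. Borell's theorem and the triangle inequality give
$$s_\alpha(\bar x)\le\mathbb E\,s_\alpha(\bar u/\lambda)+\mathbb E|V(\bar u)-V(\bar u')|.$$
Suppose $|\bar x|\le\sqrt N$. Using (6), (11), (12) and $\varphi(\bar u/\lambda)=\lambda\omega(\bar u)$, we get
$$\tfrac12\alpha\varphi(\bar x)\le(1+e)\,t\,\mathbb E\omega(\bar u)+320e^2J/t.$$
Multiplying by $t$ and using (9),
$$\frac{\lambda\varphi(\bar x)}{2N}\le11J'+2400J\le2400\big(\Phi(x_{k+1})-\Phi(x_k)\big). \tag{13}$$

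**Step 5: iteration.** Suppose $x_N\le x_*$. By monotonicity, every $x_k$ lies in $[-x_*,x_*]$, so (13) applies at every step.

Put $\delta=x_{k+1}-x_k$. Since $\log\varphi$ is $x_*$-Lipschitz on this interval,
$$\Phi(x_{k+1})-\Phi(x_k)\le\delta e^{x_*\delta}\varphi(\bar x).$$
Hence $\delta e^{x_*\delta}\ge\lambda/(4800N)$. Because $x_*\lambda\le N$, this implies $\delta\ge\lambda/(10^4N)$. Summing over the $m$ steps gives $x_N-x_n\ge3x_*$, a contradiction.

Therefore $x_N>x_*$, and $\mathbb E(1-V(u_N))\le\epsilon/2$. As $1-V\ge1/2$ on $(-\infty,0]$, we have $\Pr(u_N\le0)\le\epsilon$. When $u_N>0$,
$$f_N>e^{-mt^2}-\eta\ge\tfrac12e^{-mt^2}\ge e^{-C_0LN/m},$$
because $mt^2=1.8\cdot10^9LN/m$ and $L\ge\log2$. ∎

### C. Proof of Theorems 3 & 6

For Theorem 3(a), a Gaussian integral gives
$$h(S,S')=\tfrac12\log\big(1+\tfrac14(S-S')^t\Gamma(S-S')\big).$$
The claim follows from (1) and Theorem 2.

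The other two claims use a partial correlation test. Let $\rho$ be the correlation of two coordinates of a zero-mean Gaussian vector, conditional on a specified set $U$ of other coordinates. We claim that $|U|+R$ samples, with $R=\lceil40/\kappa^2\rceil$, distinguish $\rho=0$ from $|\rho|\ge\kappa$ with error at most $1/4$.

To see this, project the two data columns onto $R$ orthonormal directions that depend only on the columns indexed by $U$ and are orthogonal to them. This produces $R$ i.i.d. zero-mean Gaussian pairs with correlation $\rho$. The signs in a pair agree with probability $\frac12+\frac1\pi\arcsin\rho$. Declare $\rho\neq0$ if the observed frequency of agreement differs from $\frac12$ by more than $\kappa/(2\pi)$. By Chebyshev's inequality, the error is at most $\pi^2/(R\kappa^2)<1/4$.

For Theorem 3(b), take two supports $T,T'$, ordered so that there is some $j\in T\setminus T'$. Let $U=(T\cup T')\setminus\{j\}$, and consider a single sample. Under $T'$, the variables $Y$ and $X_j$ are independent given $X_U$. Under $T$, their squared partial correlation is
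$$\frac{S_j^2v}{1+S_j^2v}\ge\frac{b^2}{1+b^2},\qquad\text{where } v=\operatorname{Var}(X_j\mid X_U)\ge1.$$
Thus $\nu\le2k+\lceil40(1+b^{-2})\rceil$.

For Theorem 6, we compare conditional variances as in [16]. Take two graphs $G,G'$, ordered so that some edge $\{i,j\}$ lies in $G$ but not in $G'$. Let $U$ be the union of the two neighborhoods of $i$, with $j$ removed. Under $G'$, the partial correlation of $Y_i$ and $Y_j$ given $Y_U$ is zero. Under $G$,
$$\operatorname{Var}(Y_i\mid Y_U,Y_j)=\frac1{\Theta_{ii}},\qquad\operatorname{Var}(Y_i\mid Y_U)\ge\operatorname{Var}(Y_i\mid Y_{\{i,j\}^c})\ge\frac1{\Theta_{ii}(1-\kappa^2)}.$$
The ratio of these variances is $1-\rho^2$, so $|\rho|\ge\kappa$. This bounds $\nu$, and Theorem 2 gives the rest. ∎

### D. Proof of Theorem 5

For two matrices $s,t\in\mathcal T$, let $d_z=s_z-t_z$, so that $|d_z|\le2B$. With $z$ uniform,
$$e^{-h(s,t)}=\mathbb Ee^{-d_z^2/8},\qquad\chi^2(P_s\|P_t)=\mathbb Ee^{d_z^2}-1.$$
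Consequently,
$$\tfrac18e^{-B^2/2}\,\mathbb Ed_z^2\le h(s,t)\le\tfrac18\mathbb Ed_z^2,\qquad\chi^2(P_s\|P_t)\le Kh(s,t),\quad K=8e^{5B^2}.$$
By (1), $\nu\asymp\Delta^{-2}$. It remains to prove the conclusion of Theorem 1, since the proof of Theorem 2 uses Gaussianity only through that conclusion.

We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [17]; see [7] for general alphabets. Let $0<r<1$. Let $\mathsf T$ be the operator that resamples each coordinate of a product probability space independently with probability $\tau=2r/(1+r)$. Then $\|\mathsf Tf\|_{-r}\ge\|f\|_r$ for $f\ge0$.

Take $r=\min(1/2,\sqrt{\nu L/(Kn)})$ and let $f_s(y^n)=\Pr(g(y^n)=s)$. Let $\psi_s^t=\mathsf Tf_s$, where the resampling is from $P_t$. For each $t$ we have $\sum_s\psi_s^t=1$. Given the data, form the list
$$\mathcal L=\{s:\psi_s^s(Y^n)\ge\epsilon^{2/r}\}.$$

Suppose the truth is $t$ and $\mathbb E_tf_t\ge\epsilon$. Then $\mathbb E_tf_t^r\ge\epsilon$, so $\mathbb E_t(\psi_t^t)^{-r}\le1/\epsilon$. By Markov's inequality, $t\notin\mathcal L$ with probability at most $\epsilon$.

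Next, change the law of the resampled coordinates from $P_s$ to $P_t$. The likelihood ratio has second moment $(1+\tau\chi^2(P_s\|P_t))^n$. By Cauchy–Schwarz,
$$(\psi_s^s)^2\le\psi_s^t\,e^{\tau nKh(s,t)}.$$
Summing over the list gives, for all data,
$$\sum_{s\in\mathcal L}e^{-\tau nKh(s,t)}\le\epsilon^{-4/r}.$$

Now apply maximum likelihood within $\mathcal L$, using
$$q=\lceil\tau nK+7\nu L(1+4/r)\rceil$$
fresh samples. If $t\in\mathcal L$, then by (1) the error probability is at most
$$\sum_{s\in\mathcal L\setminus\{t\}}e^{-qh(s,t)}\le e^{-(q-\tau nK)h}\epsilon^{-4/r}\le\epsilon.$$
Finally, $q\le C(\sqrt{Kn\nu L}+\nu L)$. The total error is at most $2\epsilon$, and we replace $\epsilon$ by $\epsilon/2$. ∎

### E. Proof of Theorems 4 & 7

For Theorem 4, call a row *loud* if it is drawn from $\mathcal N(0,p^4I)$. Conditionally on either type of row, $e^{-h(s,t)}\le(3/2)^{-1/2}$. The same bound therefore holds for the mixture. Since $(3/2)^{-7/2}<1/4$, we have $\nu\le7$.

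Let $n=\lceil xr\rceil$. The probability that no row is loud tends to $e^{-x}$. On that event the mutual information is at most $\frac n2\log2=o(\log p)$. By Fano's inequality, the conditional average error of every algorithm then tends to one. Hence $\liminf P_e^{(n)}\ge e^{-x}$.

For the upper bound, select the row $i$ of largest norm and output the $j$ minimizing $|Y_i-X_{ij}|$. By concentration of the row norms, the probability that a loud row exists but the selected row is not loud tends to zero. In a loud row, a given wrong index does at least as well as the true one with probability at most $\mathbb E|W_i|/p^2\le p^{-2}$. A union bound over rows and indices gives $n/p\to0$. Hence $\limsup P_e^{(n)}\le e^{-x}$. ∎

For Theorem 7, the Gaussian formula for $h$ gives $h=D+\log(1-\kappa^2/4)\asymp\kappa^2$. So $\nu\asymp\kappa^{-2}$ by (1).

The rest is the usual information-density argument [18]. Let $Q=\mathcal N(0,I)$, and let $\imath_t$ be the log-likelihood ratio of $n$ samples between $P_t$ and $Q$. Under $P_t$, diagonalizing the $2\times2$ covariance block shows that $\imath_t$ is distributed as
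$$\imath=nD+\kappa\sum_{i=1}^n\xi_i\xi_i',$$
with all $\xi_i,\xi_i'$ independent standard normals. For every $\gamma>0$,
$$\Pr(\imath>\log M+\gamma)-e^{-\gamma}\le1-P_e^{(n)}\le\Pr(\imath>\log M-\gamma)+e^{-\gamma}.$$

For the left inequality, output the index $s$ with $\imath_s>\log M+\gamma$ if it is unique. Each wrong $\imath_s$ has the same law as under $Q$, so it exceeds this level with probability at most $e^{-\gamma}/M$. For the right inequality, average over $t$ the bound
$$P_t(g=t,\ \imath_t\le\log M-\gamma)\le Me^{-\gamma}Q(g=t).$$

Put $n_0=(\log M)/D$ and $n=n_0-x(\kappa/D)\sqrt{n_0}+O(1)$. Then $n\sim n_0$, $\kappa\sqrt n\asymp\sqrt{\log M}$, and
$$\frac{nD-\log M}{\kappa\sqrt n}\to-x.$$
With $\gamma=(\log M)^{1/4}$, the central limit theorem gives $P_e^{(n)}\to\Phi(x)$. Since $P_e^{(n)}$ is monotone in $n$, it follows that $n^*=n_0+o((\kappa/D)\sqrt{n_0})$. We may therefore replace $n_0$ by $n^*$. ∎

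## References

[1] I. Mitliagkas and S. Vishwanath, "Is 'capacity' defined for source recovery & learning problems?", manuscript.

[2] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," IEEE Trans. Inf. Theory, vol. 55, 2009.

[3] W. Wang, M. J. Wainwright and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," Proc. ISIT, 2010.

[4] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," IEEE Trans. Inf. Theory, vol. 63, 2017. arXiv:1501.07440.

[5] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," Proc. COLT, 2019.

[6] R. Ahlswede, P. Gács and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," Z. Wahrsch. Verw. Gebiete, vol. 34, 1976.

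[7] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," arXiv:1812.10129.

[8] R. Venkataramanan and O. Johnson, "A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation," Electron. J. Stat., vol. 12, 2018. arXiv:1706.04410.

[9] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," Combin. Probab. Comput., vol. 9, 2000.

[10] J.-P. Tillich and G. Zémor, "The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel," IEEE Trans. Inf. Theory, vol. 50, 2004.

[11] F. Pernice, O. Sprumont and M. Wootters, "List-decoding capacity implies capacity on the q-ary symmetric channel," arXiv:2410.20020.

[12] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," Z. Wahrsch. Verw. Gebiete, vol. 65, 1983.

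[13] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[14] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," Z. Wahrsch. Verw. Gebiete, vol. 70, 1985.

[15] S. G. Bobkov, "An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space," Ann. Probab., vol. 25, 1997.

[16] S. Misra, M. Vuffray and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," Proc. COLT, 2020.

[17] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," Geom. Funct. Anal., vol. 23, 2013.

[18] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," IEEE Trans. Inf. Theory, vol. 56, 2010.
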